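\documentclass[twocolumn]{autart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage[shortlabels]{enumitem}

\newtheorem{assm}{Assumption}
\newtheorem{prb}{Problem}
\newtheorem{rmark}{Remark}
\newtheorem{lma}{Lemma}
\newtheorem{dfn}{Definition}

\begin{document}

\begin{frontmatter}

\title{Lyapunov-constrained linear-quadratic control is PSPACE-hard to approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Safe reinforcement learning;
Optimal control;
Barrier Lyapunov functions;
Computational complexity.
\end{keyword}

\begin{abstract}
Safe reinforcement learning can enforce a state constraint by requiring a
barrier Lyapunov function to be nonincreasing. At each state, this is a single
linear inequality on the input. We show that the resulting optimal control
problem is intractable in the worst case, already for known, fully actuated
linear systems with a quadratic cost and an ellipsoidal safe set. When the
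dimension is part of the input, approximating the optimal cost is
PSPACE-complete. It is NP-complete when the conditioning and the inverse
accuracy are polynomially bounded. If the quadratic Lyapunov function satisfies
the Riccati inequality and is at most $\kappa$ times the unconstrained optimal
cost, an explicit linear feedback is within a factor $\kappa$ of optimal. We
prove that approximating the optimal cost within $\kappa^{1-\epsilon}$ is
PSPACE-hard for every fixed $\epsilon\in(0,1)$. In the hard instances, the
original state constraint is inactive. The hardness extends to control Lyapunov
and control barrier constraints with any fixed linear gain. We also prove, with
no complexity assumption, that single-layer critics with monomial or sigmoidal
basis functions can require exponentially large weights.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}
Reinforcement learning (RL) seeks near-optimal controllers by approximating the
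value function of an optimal control problem. When the plant must also remain
safe, a widely used approach is to admit only those inputs that satisfy a
decrease condition for a certificate chosen by the designer. The certificate may
be a Lyapunov function \cite{perkins,berkenkamp}, a barrier Lyapunov function
(BLF) \cite{tee}, or a control barrier function (CBF) \cite{ames}. Related
conditions are used in predictive control \cite{primbs,mhaskar,zeng}.

For a continuous-time control-affine plant, such a condition is affine in the
input. The authors of \cite{almubarak} place a CBF inequality inside the
Hamilton-Jacobi-Bellman equation and express the controller through the value
function and a state-dependent Lagrange multiplier. Bandyopadhyay and Bhasin
\cite{source} reformulate the state constraint as the requirement that a BLF be
nonincreasing, and learn the value function and the multiplier online with a
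single-layer critic. They prove safety and ultimate boundedness, and aim to be
less conservative than the constant-gain safeguard of \cite{cohen}. Their work
raises two questions. How much does the reformulation cost? Can its optimum be
found, or at least approached, with a reasonable amount of computation?

For a linear plant, a quadratic cost and an ellipsoidal safe set, there are
reasons for optimism. The state-constrained problem is convex, and so is the
pointwise minimization that defines the controller in \cite{source}. The
decrease condition is not convex in the trajectory, but it is a single quadratic
inequality. Linear-quadratic problems with finitely many \emph{integral}
quadratic constraints have no duality gap under a regularity condition, even
when they are nonconvex \cite{yakubovich}.

Known hardness results draw on other sources of difficulty (see \cite{blondel}
for a survey). Motion planning is PSPACE-hard in the presence of many geometric
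constraints \cite{reif,hopcroft,hearn}. The authors of \cite{bell} use
oscillatory modes to prove that it is NP-hard to test the nonnegativity of the
output of an uncontrolled linear system. More recently, static output feedback
stabilization was shown to be NP-hard \cite{lofberg,ahmadi}, and succinctly
described linear-quadratic value problems were shown to be BQP-complete
\cite{serry}. To the best of our knowledge, the complexity of optimal control
under one Lyapunov decrease condition, for an explicitly given and fully
actuated linear plant, has not been determined.

In this paper, we show that one such condition can impose an entire system of
quadratic equations. Along the motion of a bank of oscillators, a quadratic
Lyapunov function is a trigonometric polynomial in time. A periodic function is
nonincreasing only if all its nonconstant Fourier coefficients vanish, and each
coefficient is a quadratic form in the amplitudes. We choose the frequencies and
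the forms so that their common zeros contain a maze, which every inexpensive
trajectory has to follow.

\subsection{Contributions}
\label{sec:contrib}
All results are worst-case statements about fully actuated linear-quadratic
problems of growing dimension.

First, we prove that approximating the optimal cost of the problem in
\cite{source} is PSPACE-complete on this class. It is NP-complete when the
conditioning and the inverse accuracy are polynomially bounded. It is also
PSPACE-hard to decide whether the reformulation is almost lossless or multiplies
the cost by $2^{n}$, where $n$ is the dimension (Theorem \ref{thm:main}).

Second, we find the best approximation exponent. Under a normalization of the
Lyapunov function, a linear feedback that involves no optimization is within a
factor $\kappa$ of optimal. Here $\kappa$ measures the mismatch between the
Lyapunov function and the unconstrained optimal cost. Improving the factor to
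$\kappa^{1-\epsilon}$ is PSPACE-hard. This hardness also holds for exponential
decrease and CBF conditions whose linear gain is fixed independently of the
plant (Corollary \ref{cor:cbf}).

Third, we bound the size of a critic from below (Theorem \ref{thm:critic}).
Critics computed by circuits of polynomial size do not attain the factor
$\kappa^{1-\epsilon}$ unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.
Single-layer critics with monomial or sigmoidal basis functions can need
exponentially large weights to attain the factor two, unconditionally.

These results concern optimality. They do not contradict the safety and
boundedness theorems of \cite{source}.

\subsection{Notation}
\label{sec:notation}
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, the
identity matrix is $\mathbb{I}$, and $\preccurlyeq$ is the semidefinite order.
We identify $\mathbb{C}$ with $\mathbb{R}^{2}$, and write $\mathrm{i}$ for the
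imaginary unit and $\bar a$ for the conjugate of $a$. In Sections
\ref{sec:encoding} and \ref{sec:cost}, $O(\cdot)$ hides only absolute constants.

\section{Problem Formulation}
\label{sec:problem}
We consider the known linear system
\begin{equation}
\label{eq:plant}
\dot x=Ax+Bu,\qquad x(0)=x_{0}\in\mathbb{R}^{n},
\end{equation}
with a locally square-integrable input and the cost
\begin{equation}
\label{eq:cost}
\int_{0}^{\infty}r(x,u)\,dt,\qquad r(x,u)\triangleq x^{T}Qx+u^{T}Ru,
\end{equation}
where $Q,R\succ0$. The safe set is the ellipsoid
\begin{equation*}
\mathcal{C}\triangleq\{x:L(x)\le L_{\max}\},\qquad L(x)\triangleq x^{T}Px,
\end{equation*}
where $P\succ0$ and $0<L(x_{0})<L_{\max}$. We denote by $V_{sc}(x_{0})$ the
infimum of \eqref{eq:cost} subject to $x(t)\in\mathcal{C}$ for all $t$. As in
\cite{source}, the plant is fully actuated.

\begin{assm}
\label{assum:actuation}
$R_{g}\triangleq BR^{-1}B^{T}\succ0$.
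\end{assm}

The unconstrained optimal cost is then $x_{0}^{T}Xx_{0}$, where $X$ is the
unique positive-definite solution of
\begin{equation}
\label{eq:are}
A^{T}X+XA+Q-XR_{g}X=0.
\end{equation}

\subsection{The barrier Lyapunov constraint}
The standard BLF for $\mathcal{C}$ is $B_{f}=\ln(L_{\max}/(L_{\max}-L))$. It is
an increasing function of $L$, so $\dot B_{f}\le0$ is equivalent to
$\dot L\le0$. The problem of \cite{source} therefore takes the following form.

\begin{prb}[Lyapunov-constrained control]
\label{prob:blf}
Minimize \eqref{eq:cost} subject to \eqref{eq:plant} and
\begin{equation}
\label{eq:decrease}
\dot L=2x^{T}P(Ax+Bu)\le0\quad\text{for almost all }t.
\end{equation}
\end{prb}

We call an input or a trajectory satisfying \eqref{eq:decrease}
\emph{admissible}, and denote the infimum in Problem \ref{prob:blf} by
$V^{*}(x_{0})$.

\subsection{Feasibility and a baseline controller}
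\begin{assm}
\label{assum:riccati}
$A^{T}P+PA+Q-PR_{g}P\preccurlyeq0$.
\end{assm}

\begin{rmark}
Under Assumption \ref{assum:actuation}, this is only a normalization.
Multiplying $P$ and $L_{\max}$ by a large constant makes it true and leaves
Problem \ref{prob:blf} unchanged. It also holds whenever $L$ is the cost-to-go
of a stabilizing linear feedback.
\end{rmark}

Let $\kappa$ be the smallest number such that $P\preccurlyeq\kappa X$.

\begin{lma}
\label{lem:baseline}
Under Assumptions \ref{assum:actuation} and \ref{assum:riccati}, the feedback
$u=-R^{-1}B^{T}Px$ is admissible and costs at most $L(x_{0})$. Moreover,
\begin{equation*}
x_{0}^{T}Xx_{0}\le V_{sc}(x_{0})\le V^{*}(x_{0})\le L(x_{0})\le\kappa V^{*}(x_{0}).
\end{equation*}
\end{lma}
\begin{pf*}{Proof}
This feedback gives $\dot L\le-x^{T}(Q+PR_{g}P)x=-r(x,u)$, which we integrate.
The other inequalities hold because admissible trajectories stay in
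$\mathcal{C}$ and $P\preccurlyeq\kappa X$. \qed
\end{pf*}

\subsection{Computational model}
All data are rational numbers written in binary. We say that $\hat V$
\emph{approximates $V^{*}(x_{0})$ within a factor $C$} if
$V^{*}(x_{0})\le\hat V\le CV^{*}(x_{0})$. By Lemma \ref{lem:baseline}, the
number $L(x_{0})$ attains the factor $\kappa$. The decision version of
approximation is the following.

\begin{prb}[Value approximation]
\label{prob:gap}
Given data satisfying Assumptions \ref{assum:actuation} and
\ref{assum:riccati}, a threshold $\vartheta$ and an accuracy $\delta\in(0,1)$,
distinguish $V^{*}(x_{0})\le\vartheta$ from $V^{*}(x_{0})>\vartheta+\delta$.
\end{prb}

The least instantaneous cost of producing the velocity $v$ is the
positive-definite quadratic form
\begin{equation}
\label{eq:lagrangian}
\mathcal{L}(x,v)\triangleq x^{T}Qx+(v-Ax)^{T}R_{g}^{-1}(v-Ax).
\end{equation}
A \emph{conditioning bound} is an integer $\Lambda\ge2$ such that
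$\|x_{0}\|^{2}$ and the eigenvalues of $P$ and $\mathcal{L}$ lie in
$[1/\Lambda,\Lambda]$. One with polynomially many bits can be computed from the
data in polynomial time.

\section{Encoding a maze in one constraint}
\label{sec:encoding}

\subsection{Reconfiguration problems}
\begin{dfn}[Configurations]
Let $\mathcal{G}$ be a graph on $\{1,\dots,N\}$ whose vertices are partitioned
into nonempty blocks $\mathcal{V}_{1},\dots,\mathcal{V}_{K}$, with no edge
inside a block. A configuration is an independent set that contains exactly one
vertex of each block. A move passes from a configuration to another that differs
in one block. We write $s\sim s'$ if a sequence of moves leads from $s$ to $s'$.
\end{dfn}

This is an equivalence relation. If $s\sim s'$, fewer than $2^{N}$ moves
suffice. We use the following published result.

\begin{lma}[Wrochna \cite{wrochna}]
\label{lem:words}
There are a finite alphabet and a set $H$ of ordered pairs of letters for which
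the following problem is PSPACE-complete. Call a word valid if every pair of
consecutive letters is in $H$. Given two valid words of equal length, decide
whether one can be turned into the other by changing one letter at a time, with
all intermediate words valid.
\end{lma}

For words of length $K$, take one block for each position and one vertex in it
for each letter. Join two letters at consecutive positions when their pair is
not in $H$. This gives a graph $\mathcal{G}_{K}$, depending only on $K$, whose
configurations are the valid words. We also need instances in which few moves
suffice.

\begin{lma}
\label{lem:sat}
Given a Boolean formula in conjunctive normal form, one can construct in
polynomial time a graph and configurations $s,s'$ such that $s\sim s'$ if and
only if the formula is satisfiable. In that case $2K$ moves suffice. The number
$N$ is linear in the number of variables and literal occurrences.
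\end{lma}
\begin{pf*}{Proof}
Each variable receives a block consisting of its two values. Add two blocks
$\{g_{0},g_{1}\}$ and $\{g_{0}',g_{1}'\}$. Each clause receives a block with one
vertex for each of its literals, adjacent to the value that falsifies that
literal. This block also contains a vertex $o_{0}$ adjacent to $g_{1},g_{1}'$
and a vertex $o_{1}$ adjacent to $g_{0},g_{0}'$. In both $s$ and $s'$, every
variable is zero. In addition, $s$ selects $g_{0},g_{0}'$ and every $o_{0}$,
while $s'$ selects $g_{1},g_{1}'$ and every $o_{1}$.

Given a satisfying assignment, set the variables accordingly and move each
clause block to a true literal. Then switch the two added blocks, move each
clause block to $o_{1}$, and reset the variables. Each block moves at most
twice. Conversely, a sequence from $s$ to $s'$ passes through a configuration in
which exactly one added block has switched. There both $o_{0}$ and $o_{1}$ are
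excluded, so every clause has a true literal. \qed
\end{pf*}

\subsection{Oscillator design}
Fix a graph $\mathcal{G}$. Let $z\in\mathbb{R}\times\mathbb{C}^{2K+2N}$ have a
real coordinate $\rho$, complex coordinates $a_{k},b_{k}$ for each block, and
complex coordinates $c_{v},d_{v}$ for each vertex. Set
\begin{equation*}
D\triangleq7N^{3},\quad \nu_{k}\triangleq(2K+k)D,\quad \omega_{v}\triangleq v+2Nv^{2}.
\end{equation*}
The quadratic choice of $\omega_{v}$ is a standard way to obtain distinct
pairwise sums (cf.\ \cite{erdos}). Let $\Omega$ be the skew-symmetric integer
matrix for which $e^{\theta\Omega}$ fixes $\rho$ and rotates
$a_{k},b_{k},c_{v},d_{v}$ at the frequencies
\begin{equation*}
\nu_{k},\quad2\nu_{k},\quad\omega_{v},\quad3\nu_{k}-\omega_{v}
\qquad(v\in\mathcal{V}_{k}),
\end{equation*}
respectively. We use the following quadratic forms, each listed with its
frequency:
\begin{equation}
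\label{eq:forms}
\begin{aligned}
F^{1}_{k}&\triangleq a_{k}^{2}-\rho b_{k}, &\quad&2\nu_{k},\\
F^{2}_{k}&\triangleq\bar a_{k}b_{k}-\rho a_{k}, &&\nu_{k},\\
F^{3}_{v}&\triangleq\bar a_{k}d_{v}-\bar c_{v}b_{k}, &&2\nu_{k}-\omega_{v},\\
F^{4}_{k}&\triangleq\textstyle\sum_{v\in\mathcal{V}_{k}}c_{v}d_{v}-a_{k}b_{k}, &&3\nu_{k},\\
F^{5}_{vv'}&\triangleq c_{v}c_{v'}, &&\omega_{v}+\omega_{v'}.
\end{aligned}
\end{equation}
Here $v\in\mathcal{V}_{k}$ in the third line, and the last line contains one
form for each edge $\{v,v'\}$. Enumerate all these forms as $F_{j}$, with
frequencies $\varphi_{j}$. Substitution shows that
\begin{equation}
\label{eq:rotation}
F_{j}(e^{\theta\Omega}z)=e^{\mathrm{i}\varphi_{j}\theta}F_{j}(z).
\end{equation}
Define $\mu\triangleq9N^{2}$ and
\begin{equation*}
\Phi(z)\triangleq\max_{j}|F_{j}(z)|,\qquad
M(z)\triangleq\sum_{j}\frac{\operatorname{Im}F_{j}(z)}{\varphi_{j}}.
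\end{equation*}
The function $\Phi$ is invariant under $e^{\theta\Omega}$. The next lemma shows
that the single real form $M$ detects a violation of any of the equations
$F_{j}=0$.

\begin{lma}
\label{lem:fourier}
For every $z$, both $|M(z)|$ and $|\nabla M(z)^{T}\Omega z|$ are at most
$\mu\|z\|^{2}$. Moreover, $|M(z)|\le\mu\Phi(z)$ and
\begin{equation}
\label{eq:oscillation}
\max_{\theta}M(e^{\theta\Omega}z)-\min_{\theta}M(e^{\theta\Omega}z)
\ge\frac{\Phi(z)}{126N^{4}}.
\end{equation}
\end{lma}
\begin{pf*}{Proof}
The forms contain at most $5K+3N+N^{2}/2\le\mu$ monomials in total, each of
modulus at most $\|z\|^{2}$. By \eqref{eq:rotation},
$\nabla M^{T}\Omega z=\sum_{j}\operatorname{Re}F_{j}$. This proves the upper
bounds.

We claim that the $\varphi_{j}$ are distinct integers in $[1,63N^{4}]$. The
numbers $\nu_{k}/D$, $2\nu_{k}/D$ and $3\nu_{k}/D$ are integers in the disjoint
intervals $[2K+1,3K]$, $[4K+2,6K]$ and $[6K+3,9K]$. Since
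$0<\omega_{v}\le3N^{3}$, the numbers $2\nu_{k}-\omega_{v}$ exceed $D$ and have
distinct nonzero residues modulo $D$. Finally, $\omega_{v}+\omega_{v'}$ lies in
$(0,D)$. As $v+v'<2N$, this sum determines $v+v'$ and $v^{2}+v'^{2}$, and hence
the edge. The claim follows.

Thus $\theta\mapsto M(e^{\theta\Omega}z)$ is a trigonometric polynomial of mean
zero, whose Fourier coefficient at $\varphi_{j}$ has modulus
$|F_{j}(z)|/(2\varphi_{j})$. Its oscillation is at least its supremum norm,
which is at least the modulus of each coefficient. \qed
\end{pf*}

We encode a configuration $s$ by the point $\zeta_{s}$ with
$\rho=a_{k}=b_{k}=1$, with $c_{v}=d_{v}=1$ for $v\in s$, and with
$c_{v}=d_{v}=0$ otherwise. Then
\begin{equation*}
\Phi(\zeta_{s})=0,\qquad\|\zeta_{s}\|^{2}=E\triangleq1+4K.
\end{equation*}
The first four lines of \eqref{eq:forms} prevent a block from losing its share
of $\|z\|^{2}$. The last line prevents adjacent vertices from being used
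together. We need these facts in a quantitative form.

\begin{lma}
\label{lem:maze}
There is an absolute constant $\sigma_{0}\in(0,1)$ such that the following holds
with $\sigma\triangleq\sigma_{0}N^{-2}$. Suppose that a continuous path $\xi(t)$
starts at $\zeta_{s}$, ends within distance $1/2$ of $\zeta_{s'}$, and satisfies
\begin{equation*}
\Phi(\xi(t))\le\sigma,\qquad\big|\|\xi(t)\|^{2}-E\big|\le1
\end{equation*}
throughout. Then $s\sim s'$.
\end{lma}
\begin{pf*}{Proof}
Let $\mathcal{U}$ be the open set on which $\rho$ and all the $|a_{k}|$ lie in
$(1/2,2)$. Consider a point of the path in the closure of $\mathcal{U}$. The
identity
\begin{equation*}
(|a_{k}|^{2}-\rho^{2})a_{k}=\bar a_{k}F^{1}_{k}+\rho F^{2}_{k}
\end{equation*}
gives $|a_{k}|=\rho+O(\sigma)$. The bound on $F^{1}_{k}$ then gives
$|b_{k}|=\rho+O(\sigma)$. Next,
\begin{equation*}
\Big(\sum_{v\in\mathcal{V}_{k}}|c_{v}|^{2}-|a_{k}|^{2}\Big)b_{k}
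=\bar a_{k}F^{4}_{k}-\sum_{v\in\mathcal{V}_{k}}c_{v}F^{3}_{v}.
\end{equation*}
Since $\sum_{v}|c_{v}|\le\sqrt N\|\xi\|=O(N)$, we obtain
\begin{equation}
\label{eq:share}
\sum_{v\in\mathcal{V}_{k}}|c_{v}|^{2}=\rho^{2}+O(N\sigma).
\end{equation}
In particular $|c_{v}|=O(1)$, and the bound on $F^{3}_{v}$ gives
$|d_{v}|=|c_{v}|+O(\sigma)$. Summing over the blocks yields
$\|\xi\|^{2}=E\rho^{2}+O(\sigma_{0})$. As $E\ge5$, we have $|\rho^{2}-1|\le1/4$
for small $\sigma_{0}$, so the point lies in $\mathcal{U}$. The path starts in
$\mathcal{U}$ and cannot reach its boundary. Hence these estimates hold
throughout.

Let $S(t)\triangleq\{v:|c_{v}(t)|^{2}>\sigma\}$. This set is independent because
$|F^{5}_{vv'}|\le\sigma$, and it meets every block by \eqref{eq:share}.
Therefore it contains a configuration. Any two configurations in $S(t)$ are
equivalent, since we may change one block at a time within $S(t)$. A
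configuration contained in $S(t)$ is also contained in $S(t')$ for $t'$ near
$t$. The equivalence class is thus locally constant along the path, and so it is
constant. Finally, $S$ contains $s$ at the start and $s'$ at the end. \qed
\end{pf*}

\subsection{Plant design}
Let $\gamma\ge2$ be an integer. The state $x=(z,w,y)$ consists of two copies of
the oscillator bank and a scalar, so that $n=3+8K+8N$. The dynamics are
\begin{equation}
\label{eq:hardplant}
\begin{gathered}
\dot z=\gamma^{2}\Omega z+\gamma u_{1},\qquad
\dot w=\gamma^{2}\Omega w+u_{2},\\
\dot y=u_{3}.
\end{gathered}
\end{equation}
We take $R=\mathbb{I}$, $L_{\max}=20E$, and
\begin{equation}
\label{eq:harddata}
\begin{aligned}
x^{T}Qx&=\frac{\|z-w\|^{2}}{16}+\frac{\|2w-z\|^{2}}{16\gamma^{2}}+\frac{y^{2}}{4},\\
L(x)&=L_{1}(z)+\|w\|^{2}+y^{2},\\
L_{1}(z)&\triangleq\|z\|^{2}+\frac{M(z)}{4\mu}.
\end{aligned}
\end{equation}
The initial states are
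\begin{equation}
\label{eq:initial}
x_{0}=(\zeta_{s},\zeta_{s'},y_{0}),\qquad|y_{0}|\le1.
\end{equation}
The cost asks the two banks to agree, and only the first is cheap to move. The
scalar $y$ is needed only for Theorem \ref{thm:main}(iii).

\begin{lma}
\label{lem:plant}
The data \eqref{eq:hardplant}--\eqref{eq:initial} have the following properties.
\begin{enumerate}[\bf i.]
\item Assumptions \ref{assum:actuation} and \ref{assum:riccati} hold, and
$\kappa\le15\gamma$.
\item The solution of \eqref{eq:are} is given by
\begin{equation}
\label{eq:X}
x^{T}Xx=\frac{\|z-w\|^{2}+\|w\|^{2}}{4\gamma}+\frac{y^{2}}{2}.
\end{equation}
The unconstrained optimal trajectory stays in the interior of $\mathcal{C}$, so
$V_{sc}(x_{0})=x_{0}^{T}Xx_{0}$.
\item The matrices can be computed in time polynomial in $N$ and $\log\gamma$.
There is a conditioning bound polynomial in $N$ and $\gamma$.
\end{enumerate}
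\end{lma}
\begin{pf*}{Proof}
We have $\mathbb{I}\preccurlyeq R_{g}\preccurlyeq\gamma^{2}\mathbb{I}$ and
$Q\preccurlyeq\mathbb{I}/2$. Lemma \ref{lem:fourier} gives
$\|P-\mathbb{I}\|\le1/4$ and
\begin{align*}
x^{T}(A^{T}P+PA)x&\le\tfrac14\gamma^{2}\|z\|^{2},\\
x^{T}PR_{g}Px&\ge\tfrac{9}{16}\gamma^{2}\|z\|^{2}+\|w\|^{2}+y^{2}.
\end{align*}
Assumption \ref{assum:riccati} follows because $\gamma\ge2$.

The form \eqref{eq:X} is invariant under the free motion, so $A^{T}X+XA=0$.
Furthermore,
\begin{equation*}
B^{T}Xx=\Big(\frac{z-w}{4},\ \frac{2w-z}{4\gamma},\ \frac y2\Big),
\end{equation*}
so $XR_{g}X=Q$, and \eqref{eq:are} holds. The inequality
$\|z\|^{2}+\|w\|^{2}\le3(\|z-w\|^{2}+\|w\|^{2})$ gives
$X\succcurlyeq\mathbb{I}/(12\gamma)$, and hence $\kappa\le15\gamma$.

Without constraints, $(z,w)$ and $y$ decouple. Along the optimal trajectory,
$\|z-w\|^{2}+\|w\|^{2}$ and $y^{2}$ are nonincreasing, and are at most $5E$ and
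$1$, respectively. Thus $L\le\frac54\cdot15E+1<20E$.

The last property follows from the explicit formulas, the bounds above,
$Q\succcurlyeq X^{2}$ and $\|A\|\le63N^{4}\gamma^{2}$. \qed
\end{pf*}

\section{Cost Analysis}
\label{sec:cost}
We now show that the optimal cost decides whether $s\sim s'$. The upper bound
below tends to zero as $\gamma$ grows, whereas the lower bound does not depend
on $\gamma$.

\begin{thm}[Cost dichotomy]
\label{thm:dichotomy}
There is an absolute rational constant $\eta_{0}\in(0,1)$ such that the
following holds for the data \eqref{eq:hardplant}--\eqref{eq:initial}, with
$\eta\triangleq\eta_{0}N^{-17}$.
\begin{enumerate}[\bf i.]
\item If $\ell$ moves lead from $s$ to $s'$, then some input satisfies
$\dot L\le-(2/\gamma)L$ and has cost at most
\begin{equation*}
\frac{y_{0}^{2}}{2}+\frac{3E(\ell+1)}{\gamma}.
\end{equation*}
\item If $s\not\sim s'$, then $\int_{0}^{1}r(x,u)\,dt>\eta$ for every input
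such that
\begin{equation}
\label{eq:tolerance}
L(x(t''))\le L(x(t'))+\eta
\end{equation}
whenever $0\le t'\le t''\le1$. In particular, $V^{*}(x_{0})\ge\eta$.
\end{enumerate}
\end{thm}
\begin{pf*}{Proof}
\textbf{i.} A move from $v$ to $v'$ is realized by the arc
\begin{equation*}
c_{v}=d_{v}=\cos\theta,\quad c_{v'}=d_{v'}=\sin\theta,\quad0\le\theta\le\pi/2,
\end{equation*}
with the other coordinates fixed. The union of two consecutive configurations is
independent, so all the forms \eqref{eq:forms} vanish on this arc. Traverse each
arc at constant speed in time $1/\gamma$, and then stay at $\zeta_{s'}$. The
resulting path $\xi(t)$ satisfies $\Phi(\xi)=0$, $\|\xi\|^{2}=E$ and
$\|\dot\xi\|\le3\gamma$. Choose the input that produces
\begin{gather*}
z=e^{-t/\gamma}e^{\gamma^{2}t\Omega}\xi(t),\qquad
w=e^{-t/\gamma}e^{\gamma^{2}t\Omega}\zeta_{s'},\\
y=e^{-t/2}y_{0}.
\end{gather*}
By \eqref{eq:rotation}, $M(z)=0$. Hence
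$L=2Ee^{-2t/\gamma}+y_{0}^{2}e^{-t}$, which decays at the required rate.

The $y$ component costs $y_{0}^{2}/2$. Since $\dot\xi$ is orthogonal to $\xi$,
\begin{equation*}
\int_{0}^{\infty}\big(\|u_{1}\|^{2}+\|u_{2}\|^{2}\big)dt
\le\frac{9\ell}{\gamma}+\frac{E}{2\gamma^{3}}+\frac{E}{2\gamma}.
\end{equation*}
The first term of $x^{T}Qx$ is at most $E/4$ and vanishes after time
$\ell/\gamma$. The integral of the second term is at most $9E/(32\gamma)$.
Adding these contributions and using $E\ge5$ proves the bound.

\textbf{ii.} Suppose that \eqref{eq:tolerance} holds and that
$\int_{0}^{1}r\,dt\le\eta$. In the rotating frame, set
\begin{equation*}
\xi(t)\triangleq e^{-\gamma^{2}t\Omega}z(t),\qquad
\psi(t)\triangleq e^{-\gamma^{2}t\Omega}w(t).
\end{equation*}
Then $\|\dot\xi\|=\gamma\|u_{1}\|$ and $\|\dot\psi\|=\|u_{2}\|$. On $[0,1]$, the
Cauchy-Schwarz inequality gives $\|\psi-\zeta_{s'}\|\le\sqrt\eta$,
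$|y-y_{0}|\le\sqrt\eta$, and
\begin{equation}
\label{eq:slow}
\|\xi(t'')-\xi(t')\|\le\gamma\sqrt{\eta|t''-t'|}.
\end{equation}
Put $\chi\triangleq\sqrt{N\eta}=\sqrt{\eta_{0}}N^{-8}$. The quantity
$\|w\|^{2}+y^{2}$ varies by $O(\chi)$, so \eqref{eq:tolerance} implies
\begin{equation}
\label{eq:almost}
L_{1}(z(t''))\le L_{1}(z(t'))+O(\chi),\qquad t'\le t''.
\end{equation}
Since $L_{1}(z(0))=E$ and $L_{1}\ge\frac34\|z\|^{2}$, we have $\|z\|^{2}\le2E$
for small $\eta_{0}$. On this ball, $L_{1}$ and $\Phi$ have Lipschitz constants
$O(\sqrt N)$ and $O(N^{5/2})$, respectively.

We first show that the trajectory must leave the maze. The state cost provides a
time $t_{1}\le1$ at which $\|z-w\|\le4\sqrt\eta$. Hence
$\|\xi(t_{1})-\zeta_{s'}\|\le5\sqrt\eta$. Since
$L_{1}(e^{\theta\Omega}\zeta_{s'})=E$ for all $\theta$, we get
$L_{1}(z(t_{1}))=E+O(\chi)$. Applying \eqref{eq:almost} on $[0,t]$ and on
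$[t,t_{1}]$ gives
\begin{equation*}
L_{1}(z(t))=E+O(\chi),\qquad0\le t\le t_{1}.
\end{equation*}
If $\Phi(\xi)\le\sigma$ throughout $[0,t_{1}]$, then Lemma \ref{lem:fourier}
gives $|L_{1}(z)-\|\xi\|^{2}|\le\sigma/4$ there. For small $\eta_{0}$, Lemma
\ref{lem:maze} would then imply $s\sim s'$. Consequently, there is a time
$t_{2}\le t_{1}$ at which $\xi_{*}\triangleq\xi(t_{2})$ satisfies
$\Phi(\xi_{*})>\sigma$.

We next show that $L_{1}$ must rise shortly before $t_{2}$. Let
$\tau\triangleq2\pi/\gamma^{2}$, which is a period of the free motion. By
\eqref{eq:slow},
\begin{equation*}
\|\xi(t)-\xi_{*}\|\le4\sqrt\eta,\qquad\max(0,t_{2}-2\tau)\le t\le t_{2}.
\end{equation*}
If $t_{2}\le2\tau$, then $\Phi(\xi(0))=0$ gives
$\Phi(\xi_{*})=O(\sqrt{\eta_{0}}N^{-6})$, which is less than $\sigma$ for small
$\eta_{0}$. Thus $t_{2}>2\tau$. On $[t_{2}-2\tau,t_{2}]$ we have
\begin{equation*}
L_{1}(z(t))=\|\xi_{*}\|^{2}+\frac{M(e^{\gamma^{2}t\Omega}\xi_{*})}{4\mu}+O(\chi).
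\end{equation*}
Choose $t'$ in the first of these two periods to minimize the middle term.
Choose $t''$ in the second to maximize it. By \eqref{eq:oscillation},
\begin{equation*}
L_{1}(z(t''))-L_{1}(z(t'))\ge\frac{\sigma_{0}}{4536N^{8}}-O(\chi).
\end{equation*}
Together with \eqref{eq:almost}, this gives $\sigma_{0}=O(\sqrt{\eta_{0}})$.
That is false for a sufficiently small absolute constant $\eta_{0}$. \qed
\end{pf*}

\section{Complexity Analysis}
\label{sec:complexity}
The matching upper bound uses polygonal trajectories. Given $h>0$, a
\emph{grid path} is a sequence $q_{0}=x_{0},q_{1},\dots,q_{k}$ with
$k\le h^{-2}$, such that $q_{i}\in h^{3}\mathbb{Z}^{n}$ and $\|q_{i}\|\le1/h$
for $i\ge1$, and
\begin{equation}
\label{eq:segment}
q_{i+1}^{T}P(q_{i+1}-q_{i})\le0,\qquad0\le i<k.
\end{equation}
Its trajectory moves linearly from each point to the next in time $h$. It then
moves linearly to the origin in unit time and stays there. Since $L$ is convex
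on each segment, \eqref{eq:segment} makes this trajectory admissible. Its cost
is the integral of \eqref{eq:lagrangian}.

\begin{lma}
\label{lem:grid}
Let Assumption \ref{assum:actuation} hold. Given a conditioning bound $\Lambda$
and $\delta\in(0,1)$, one can compute an integer $1/h$, bounded by a polynomial
in $n$, $\Lambda$ and $1/\delta$, for which some grid path costs at most
$V^{*}(x_{0})+\delta$.\footnote{The proof is in the Appendix.}
\end{lma}

\begin{thm}[Complexity]
\label{thm:main}
Fix $\epsilon\in(0,1)$, and consider data satisfying Assumptions
\ref{assum:actuation} and \ref{assum:riccati}, with $n$ part of the input.
\begin{enumerate}[\bf i.]
\item \textbf{Completeness:} Problem \ref{prob:gap} is PSPACE-complete. It is
NP-complete if a conditioning bound and $\lceil1/\delta\rceil$ are supplied in
unary.
\item \textbf{Approximation:} Approximating $V^{*}(x_{0})$ within a factor
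$\kappa^{1-\epsilon}$ is PSPACE-hard. It is NP-hard when the conditioning is
bounded by a suitable polynomial in $n$, which depends on $\epsilon$.
\item \textbf{Cost of the reformulation:} It is PSPACE-hard to distinguish
$V^{*}(x_{0})\le(1+2^{-n})V_{sc}(x_{0})$ from
$V^{*}(x_{0})\ge2^{n}V_{sc}(x_{0})$.
\end{enumerate}
All the hardness statements hold on instances with
$V_{sc}(x_{0})=x_{0}^{T}Xx_{0}$. The PSPACE-hardness statements hold for one
fixed sequence of data $(A,B,Q,R,P,L_{\max})$, with at most one member in each
dimension, so that only $n$ and $x_{0}$ vary.
\end{thm}
\begin{pf*}{Proof}
For the upper bounds in (i), guess a grid path one point at a time and check
\eqref{eq:segment}. Accept if its cost is at most $\vartheta+\delta$. Every grid
path costs at least $V^{*}(x_{0})$, so this procedure is correct by Lemma
\ref{lem:grid}. The segment costs are rational, with a common denominator of
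polynomial bit length. We store only two points, a counter and the accumulated
cost. The problem is therefore solvable in nondeterministic polynomial space,
which equals PSPACE by Savitch's theorem \cite{savitch}. In the unary case the
path has polynomial length, so the problem is in NP.

For the lower bounds, use \eqref{eq:hardplant}--\eqref{eq:initial} with
$y_{0}=0$. Suppose that at most $\ell$ moves are needed if $s\sim s'$, and that
\begin{equation}
\label{eq:gamma}
45E(\ell+1)\gamma^{-\epsilon}\le\eta/8.
\end{equation}
Since $1\le\kappa\le15\gamma$, Theorem \ref{thm:dichotomy} gives
\begin{equation}
\label{eq:separation}
\begin{aligned}
s\sim s'&\implies\kappa^{1-\epsilon}V^{*}(x_{0})\le\eta/8,\\
s\not\sim s'&\implies V^{*}(x_{0})\ge\eta.
\end{aligned}
\end{equation}
Thus an approximation within $\kappa^{1-\epsilon}$ decides whether $s\sim s'$.
So does an answer to Problem \ref{prob:gap} with $\vartheta=\delta=\eta/4$.

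For the graphs $\mathcal{G}_{K}$, take $\gamma=2^{n^{2}}$. This number has
polynomially many bits, and the plant depends only on $K$. Since
$\ell+1\le2^{n}$, condition \eqref{eq:gamma} holds for all but finitely many
$K$. Lemma \ref{lem:words} now proves PSPACE-hardness in (i) and (ii). For the
graphs of Lemma \ref{lem:sat} we have $\ell=2K$, so \eqref{eq:gamma} holds with
$\gamma$ polynomial in $N$. By Lemma \ref{lem:plant}(iii), this proves both
NP-hardness statements.

For (iii), use $\mathcal{G}_{K}$ and $\gamma=2^{n^{2}}$ again, now with
$y_{0}=2^{-n}$. For large $n$, \eqref{eq:X} gives
$\frac12 4^{-n}\le V_{sc}(x_{0})\le4^{-n}$. If $s\sim s'$, then
\begin{equation*}
V^{*}(x_{0})\le\tfrac12 4^{-n}+3E\,2^{n-n^{2}}\le(1+2^{-n})V_{sc}(x_{0}).
\end{equation*}
Otherwise $V^{*}(x_{0})\ge\eta\ge2^{-n}\ge2^{n}V_{sc}(x_{0})$. In every case,
Lemma \ref{lem:plant}(ii) gives $V_{sc}(x_{0})=x_{0}^{T}Xx_{0}$. \qed
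\end{pf*}

Theorem \ref{thm:dichotomy} leaves a margin in the constraint on both sides.
This allows us to treat other certificates.

\begin{cor}[Other derivative constraints]
\label{cor:cbf}
Fix a gain $\alpha>0$ and a horizon $T\in(0,\infty]$. Theorem
\ref{thm:main}(ii) remains true if the cost is integrated over $[0,T]$ and the
constraint on this interval is any one of
\begin{equation*}
\dot L\le-\alpha L,\qquad\dot L\le0,\qquad\dot L\le\alpha(L_{\max}-L).
\end{equation*}
Here $\kappa$ is still defined through \eqref{eq:are}.
\end{cor}
\begin{pf*}{Proof}
Multiply $A,B,Q,R$ by the integer
\begin{equation*}
\lambda\triangleq\big\lceil\max(\alpha\gamma,\ \alpha L_{\max}/\eta,\ 1/T)\big\rceil.
\end{equation*}
This speeds up time by the factor $\lambda$. It preserves the costs of
corresponding trajectories, the matrix $X$, the number $\kappa$, and both
assumptions. The input of Theorem \ref{thm:dichotomy}(i) now satisfies all three
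constraints. Conversely, each constraint limits the rise of $L$ on
$[0,1/\lambda]$ to $\alpha L_{\max}/\lambda\le\eta$, so Theorem
\ref{thm:dichotomy}(ii) applies. Hence \eqref{eq:separation} still holds. When
$\gamma$ is polynomial in $N$, so are $\lambda$ and the conditioning. \qed
\end{pf*}

\begin{rmark}
The obstruction also applies to controllers. Suppose that a design method, with
or without learning, always produces an admissible input of cost at most
$\kappa^{1-\epsilon}V^{*}(x_{0})$. Suppose also that, on polynomially
conditioned instances, its cost on $[0,1]$ can be computed to any
inverse-polynomial accuracy in polynomial time, for example by simulation. On
the instances from Lemma \ref{lem:sat}, that cost is at most $\eta/8$ for a
satisfiable formula and exceeds $\eta$ otherwise. It would follow that
$\mathrm{P}=\mathrm{NP}$.
\end{rmark}

\section{Critic Size Analysis}
\label{sec:critic}
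One might hope that $V^{*}$ is hard to find but easy to represent once training
is over. We now examine this possibility, first for general critics and then for
the single-layer form used in \cite{source},
\begin{equation}
\label{eq:critic}
\hat V(x)=\sum_{i}W_{i}\phi_{i}(x).
\end{equation}
The second part of the next theorem uses the correlation argument of
\cite{hajnal}, which we include for completeness.

\begin{thm}[Critic size]
\label{thm:critic}
The following statements hold.
\begin{enumerate}[\bf i.]
\item Fix $\epsilon\in(0,1)$ and consider the fixed sequence of plants in
Theorem \ref{thm:main}. If Boolean circuits of size polynomial in $n$
approximate $V^{*}$ within $\kappa^{1-\epsilon}$ at the points of $\{0,1\}^{n}$
interior to $\mathcal{C}$, then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.
\item There are a constant $c>0$ and polynomially conditioned plants of
arbitrarily large dimension, satisfying Assumptions \ref{assum:actuation} and
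\ref{assum:riccati}, with the following property. Let each $\phi_{i}$ in
\eqref{eq:critic} be either a monomial in the coordinates, with coefficient one,
or a function $\varsigma_{i}(m_{i}^{T}x)$, where $m_{i}\in\mathbb{R}^{n}$ and
$\varsigma_{i}:\mathbb{R}\to[0,1]$ is nondecreasing. If
$V^{*}/2\le\hat V\le2V^{*}$ in the interior of $\mathcal{C}$, then
\begin{equation*}
\sum_{i}|W_{i}|\ge2^{cn}.
\end{equation*}
\end{enumerate}
\end{thm}
\begin{pf*}{Proof}
\textbf{i.} The states \eqref{eq:initial} with $y_{0}=0$ belong to
$\{0,1\}^{n}$, and the plant depends only on the word length. By
\eqref{eq:separation}, comparing the output of the circuit with $\eta/2$ decides
the problem of Lemma \ref{lem:words}.

\textbf{ii.} Let $k$ be a multiple of three and let $p,q\in\{0,1\}^{k}$. Using
auxiliary variables for the partial sums modulo two, write a formula with $O(k)$
literal occurrences that is satisfiable for given $p,q$ exactly when $p^{T}q$ is
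odd. Construct the graph of Lemma \ref{lem:sat}.

For each bit of $p$ and $q$, add a second block with two values, and join each
value of the bit to the opposite value in the new block. The two blocks must
then agree, and neither can move. Give these blocks the values $p,q$ in both $s$
and $s'$. The graph does not depend on $p,q$, and $n=O(k)$. The proof of Lemma
\ref{lem:sat} shows that $s\sim s'$ exactly when $p^{T}q$ is odd, and that $2K$
moves then suffice.

Choose a polynomially large $\gamma$ satisfying \eqref{eq:gamma} with
$\epsilon=1/2$. Let $x(p,q)$ be the state \eqref{eq:initial} with $y_{0}=0$. For
a function $f$, define
\begin{equation*}
\langle f\rangle\triangleq4^{-k}\sum_{p,q}(-1)^{p^{T}q}f(x(p,q)).
\end{equation*}
By \eqref{eq:separation}, $\hat V\ge\eta/2$ when $p^{T}q$ is even, which is the
case for at least half of the pairs. For the other pairs, $\hat V\le\eta/4$.
Hence $\langle\hat V\rangle\ge\eta/8$.

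Put $m\triangleq2^{k}$. The matrix $((-1)^{p^{T}q})$ has orthogonal rows and
norm $\sqrt m$. Its sum over a rectangle $S\times S'$ therefore has modulus at
most $\sqrt{m|S||S'|}$. Each coordinate of $x(p,q)$ is zero or one and depends
on at most one of $p$ and $q$. A monomial is thus the indicator of a rectangle,
and satisfies $|\langle\phi_{i}\rangle|\le m^{-1/2}$.

For the other basis functions, $m_{i}^{T}x(p,q)$ is a function of $p$ plus a
function of $q$. After sorting rows and columns, each superlevel set of
$\phi_{i}$ meets the rows in initial segments of nondecreasing length. Divide
the rows into $m^{1/3}$ equal consecutive groups. The superlevel set then
consists of one rectangle in each group and at most $m^{5/3}$ further entries.
Each rectangle contributes at most $m^{4/3}$ to the signed sum. Integrating over
the levels in $[0,1]$ gives $|\langle\phi_{i}\rangle|\le2m^{-1/3}$.

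We conclude that $\sum_{i}|W_{i}|\ge2^{k/3}\eta/16$. Since $n=O(k)$ and $1/\eta$
is polynomial in $k$, this is at least $2^{cn}$ for some $c>0$ and all large
$k$. \qed
\end{pf*}

\begin{rmark}
At every state used in this proof, the value of the original state-constrained
problem is the quadratic form \eqref{eq:X}. The need for a large critic is
therefore caused by the decrease condition, and not by the safe set.
\end{rmark}

\section{Conclusion}
For fully actuated linear systems with a quadratic cost, replacing an
ellipsoidal state constraint by the decrease of a BLF turns a convex problem
into one whose value is PSPACE-complete to approximate. Unless
$\mathrm{P}=\mathrm{PSPACE}$, no polynomial-time algorithm improves the exponent
in the factor $\kappa$ guaranteed by the baseline feedback. The PSPACE-hard
instances use exponentially large coefficients, while polynomial conditioning
already gives NP-hardness. Efficient near-optimality guarantees for this
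formulation therefore need further assumptions on the plant or the certificate.
Alternatively, one may impose only the bound $L(x(t))\le L(x_{0})$, which
preserves safety and convexity and never costs more.

Our lower bound tolerates an inverse-polynomial rise of $L$. It remains open
whether hardness persists when $L$ may rise by a constant factor, and what the
complexity is for plants without drift.

\appendix
\section{Proof of Lemma \ref{lem:grid}}
In this proof, $O(\cdot)$ hides factors polynomial in $n$, $\Lambda$ and
$1/\delta$, which do not depend on $h$.

The trajectory $e^{-t}x_{0}$ is admissible and costs at most $\Lambda^{2}$.
Choose an admissible trajectory $x(t)$ of cost at most $V^{*}(x_{0})+\delta/3$.
Then
\begin{equation*}
\int_{0}^{\infty}(\|x\|^{2}+\|\dot x\|^{2})\,dt\le2\Lambda^{3},
\qquad\|x(t)\|^{2}\le\Lambda^{3}.
\end{equation*}
Set $p_{i}\triangleq x(ih)$ and $\Delta_{i}\triangleq p_{i+1}-p_{i}$. The
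Cauchy-Schwarz inequality gives $\sum_{i}\|\Delta_{i}\|^{2}=O(h)$. Let
$L_{0}\triangleq\delta/(24\Lambda^{2})$, which is less than $L(x_{0})$, and let
$k$ be the last index with $L(p_{k})\ge L_{0}$. Monotonicity gives
$khL_{0}\le\int_{0}^{\infty}L\,dt\le2\Lambda^{4}$, so $kh=O(1)$. Also,
$\|p_{k}\|^{2}\le2\Lambda L_{0}+O(h)$. The unit-time segment from $p_{k}$ to the
origin therefore costs at most $2\Lambda\|p_{k}\|^{2}\le\delta/6+O(h)$.

We first bound the cost of the polygon through $p_{0},\dots,p_{k}$. Replacing
$(x,\dot x)$ by its average on each sampling interval does not increase
$\int\mathcal{L}\,dt$, by convexity. The averaged velocity is the velocity of
the polygon. The averaged position differs from the polygon by at most
$\int_{ih}^{(i+1)h}\|\dot x\|dt$ on the $i$th interval, and hence by $O(h)$ in
the $L^{2}$ norm. Since $\mathcal{L}$ is quadratic, the polygon costs at most
$V^{*}(x_{0})+\delta/3+O(h)$ on $[0,kh]$.

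We next restore admissibility by shrinking the points. We have
\begin{equation*}
2p_{i+1}^{T}P\Delta_{i}=L(p_{i+1})-L(p_{i})+L(\Delta_{i})\le L(\Delta_{i}).
\end{equation*}
For $0\le i<k$, define
\begin{equation*}
\beta_{i}\triangleq\frac{L(\Delta_{i})+h^{2}}{L_{0}},\qquad
\alpha_{i+1}\triangleq(1-\beta_{i})\alpha_{i},
\end{equation*}
with $\alpha_{0}\triangleq1$. Then $\sum_{i}\beta_{i}=O(h)$. Thus
$\alpha_{i}=1-O(h)$, and $\alpha_{i}\in[1/2,1]$ for small $h$. The points
$q_{i}\triangleq\alpha_{i}p_{i}$ satisfy
\begin{align*}
&q_{i+1}^{T}P(q_{i+1}-q_{i})\\
&\quad=\alpha_{i}\alpha_{i+1}\big[p_{i+1}^{T}P\Delta_{i}-\beta_{i}L(p_{i+1})\big]
\le-h^{2}/4.
\end{align*}
The positions change by $O(h)$. The velocity on the $i$th interval changes by
$[(\alpha_{i}-1)\Delta_{i}-\alpha_{i}\beta_{i}p_{i+1}]/h$. The squared $L^{2}$
norm of this change is
\begin{equation*}
O(h^{2})+O\Big(h^{-1}\sum_{i}\beta_{i}^{2}\Big)=O(h).
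\end{equation*}
The cost therefore changes by $O(\sqrt h)$.

Finally, round $q_{1},\dots,q_{k}$ to $h^{3}\mathbb{Z}^{n}$. This changes the
left side of \eqref{eq:segment} by $O(h^{3})$ and the cost by $O(h^{2})$. If
$1/h$ is a sufficiently large fixed polynomial in $n$, $\Lambda$ and
$\lceil1/\delta\rceil$, then \eqref{eq:segment} holds, $k\le h^{-2}$, and
$\|q_{i}\|\le1/h$. The total cost is at most
$V^{*}(x_{0})+\delta/2+O(\sqrt h)\le V^{*}(x_{0})+\delta$. \qed

\end{document}
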